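# Repetition and Choice: Locating the Frontier of String Learnability for Elementary General Combinatory Grammars

Claude

*Autonomous unpublished manuscript*

**Abstract**

Moreau (2007) showed that a rule for repeatable arguments destroys the finite elasticity of rigid structure languages. This defeats Kanazawa's method, but does not settle learnability. We show that, over a suitable finite vocabulary, the rigid string languages of this system have a limit point, so no method can learn them. More generally, we classify the *elementary* rule sets: their rules are binary, arguments consuming, and test only one operator and one argument, and each operator takes its arguments on one side. Either all classes of $k$-valued string languages have finite elasticity, or some class of rigid string languages is unlearnable. In the second case, any fixed bound on the nesting of the responsible operators restores finite elasticity. The classification also refutes Moreau's claim that strictly arguments consuming rules with at least two premises always give learnable classes.

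**Keywords** Gold's Model, General Combinatory Grammars, Finite Elasticity, Limit Point, Repeatable Arguments

## 1.1 Introduction

A child hears sentences, but is never shown their derivations. In the model of Gold (1967), the most relevant results about syntax are therefore those where the learner receives only strings. Kanazawa (1998) obtained such a result for $k$-valued AB grammars, which assign at most $k$ types to each word. He proved finite elasticity for the structure languages of rigid (1-valued) grammars, then transferred it to strings.

Kanazawa also showed that rigid grammars are learnable from structures for any set of universal rules. For these General Combinatory Grammars (GCG), the difficulty is thus the step to strings. Moreau (2007) proposed a sufficient condition for this step, namely that the rules be *strictly arguments consuming*. To mark the limit of this condition, he proved that the rigid structure languages of the following set $\mathcal R_0$ have infinite elasticity:

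$$A/B\ \ B\to A,\qquad A/^+B\ \ B\to A/^+B,\qquad A/^+B\ \ B\to A .$$

Infinite elasticity does not imply unlearnability, and Moreau pointed out that other methods might reach further.

Earlier work does not decide the case of $\mathcal R_0$. Limit points are known for Lambek grammars (Foret and Le Nir (2002), Béchet and Foret (2003)), which have hypothetical reasoning. They are also known for dependency grammars whose arguments can disappear without consuming a word (Béchet et al. (2004)). Neither mechanism exists in $\mathcal R_0$, where a string has only finitely many possible structures. On the positive side, Béchet et al. (2004) show that $k$-valued categorial dependency grammars without optional and iterative types are learnable from strings, and Moreau (2005) gives a sufficient condition for GCG. These results restrict the form of the types.

We prove that **rigid $\mathcal R_0$-grammars are not learnable from strings**, over a suitable finite vocabulary, even if only $/^+$ is used (subsection 1.3.3). The construction also works for an operator that offers a choice between two arguments. Its rules are strictly arguments consuming, so the sufficient condition of Moreau (2007) is incorrect as stated.

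Among elementary rule sets, defined in subsection 1.3.1, repetition and choice are the only obstacles to learning. They are obstacles only when they can be nested without bound (subsection 1.3.2). For these rule sets, whenever rigid grammars are learnable from strings over every finite vocabulary, finite elasticity already proves it.

## 1.2 Learning Combinatory Grammars in Gold's Model

### 1.2.1 Elasticity and Limit Points

A class of languages is *learnable* if some learner, given any enumeration of any language of the class, converges to a grammar for that language.

A class has *infinite elasticity* if there are objects $a_0,a_1,\dots$ and languages $L_1,L_2,\dots$ of the class with $\{a_0,\dots,a_{n-1}\}\subseteq L_n$ and $a_n\notin L_n$ for all $n\ge1$. Otherwise it has *finite elasticity*. A *limit point* is a language of the class that is the union of a strictly increasing sequence of languages of the class.

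We use three known facts about learning.

- **(F1)** A class with a limit point is not learnable, even by a non-computable learner (Gold (1967); see Kanazawa (1998)).
- **(F2)** An indexed family of recursive languages with finite elasticity is learnable (Wright (1989), Motoki et al. (1991)).
- **(F3)** Let $Q\subseteq U\times U'$ relate each element of $U$ to finitely many elements of $U'$. If a class $\mathcal L$ of subsets of $U'$ has finite elasticity, so does $\{Q^{-1}[L]\mid L\in\mathcal L\}$ (Kanazawa (1998)).

We also use Greibach normal form, the standard closure properties of context-free languages, and the following result (Hartmanis (1967); see Hopcroft and Ullman (1979), section 8.6).

- **(F4)** Write the accepting computations of a Turing machine as strings $C_1\#C_2^R\#C_3\#\cdots$, with every second configuration reversed. Here $C_1=\iota\xi$, where $\iota$ is the initial state and $\xi$ the input. The complement of this set of strings is context-free.

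### 1.2.2 General Combinatory Grammars

Types are finite terms built from primitive types with a finite set of operators, which includes the constant $s$. A universal rule $A_1\dots A_n\to A_0$ consists of terms with variables and stands for all its substitution instances.

Given a finite set $\mathcal R$ of rules, an $\mathcal R$-grammar $G$ assigns finitely many types to each word of a finite vocabulary $\Sigma$. If $G$ is rigid, $G(w)$ denotes the type of $w$.

An $\mathcal R$-structure is a tree with words at its leaves and rule names at its internal nodes. It *derives* $t$ in $G$ if its nodes can be labelled with types, in accordance with the lexicon and the named rules, with $t$ at the root. We write $SL(G)$ for the set of structures deriving $s$, and $L_G(t)$ for the set of yields of structures deriving $t$. The string language of $G$ is $L(G)=L_G(s)$.

## 1.3 The Frontier for Elementary Rules

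### 1.3.1 Definitions

In $f(t_0,t_1,\dots,t_m)$, we call $t_0$ the *result* and $t_1,\dots,t_m$ the *arguments*. The *head subtypes* of $t$ are $t$, its result, the result of that type, and so on. The last one is the *head* of $t$.

**Definition 1 (Elementary rule set)** Let $A,B_1,\dots,B_m$ be distinct variables. The forward *exit rule* and *loop rule* of index $i$ for an operator $f$ are, respectively,

$$f(A,B_1,\dots,B_m)\ \ B_i\to A,$$
$$f(A,B_1,\dots,B_m)\ \ B_i\to f(A,B_1,\dots,B_m).$$

Backward rules have the two premises exchanged. The premise containing $f$ is the *consumer*. A finite set of such rules is *elementary* if the rules of each operator are all forward or all backward.

All these rules are arguments consuming in the sense of Moreau (2007), and exit rules are strictly so.

**Definition 2 (Flexible operator)** An operator is *flexible* if it has an exit rule and at least one other rule. Rules are counted up to renaming of variables.

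**Definition 3 (Nesting depth)** Let $\epsilon_f=1$ if $f$ is flexible, and $\epsilon_f=0$ otherwise. Put $\delta(t)=0$ for primitive types and constants, and

$$\delta(f(t_0,\dots,t_m))=\max\{\delta(t_0),\ \delta(t_1)+\epsilon_f,\ \dots,\ \delta(t_m)+\epsilon_f\}.$$

The depth $\delta(G)$ is the largest depth of a lexical type of $G$.

**Example 1** The AB rules form an elementary set without flexible operators, so every AB grammar has depth 0. The set $\mathcal R_0$ is elementary, and $/^+$ is flexible. A bound on $\delta$ limits neither the number of arguments of a type nor the nesting of ordinary slashes.

### 1.3.2 Finite Elasticity under Bounded Nesting

**Proposition 1** *Let $\mathcal R$ be elementary, $\Sigma$ finite and $D\ge0$. The structure languages of the rigid $\mathcal R$-grammars over $\Sigma$ of depth at most $D$ have finite elasticity.*

*Proof.* Suppose that structures $T_0,T_1,\dots$ and grammars $G_1,G_2,\dots$ of depth at most $D$ witness infinite elasticity.

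Give each node a *position*. A leaf $w$ has position $(w,0)$. If the consumer daughter of a node has position $(w,j)$, the node has position $(w,j+1)$ for an exit rule and $(w,j)$ for a loop rule. Let $G[w,j]$ be obtained from $G(w)$ by taking the result $j$ times. In a parse by a rigid grammar $G$, a node of position $p$ has type $G[p]$.

A node is *maximal* if it is not a consumer daughter. Its *spine* is the path from it to a leaf through consumer daughters.

*Step 1: an infinite path.* A structure belongs to $SL(G)$ exactly when the following conditions hold, all types mentioned being defined:

- $G[p]=s$ for the position $p$ of the root;
- for each internal node, with a rule of operator $f$ and index $i$, consumer position $p$ and argument position $p'$, the type $G[p]$ has main operator $f$ and $i$-th argument $G[p']$.

If only finitely many positions occurred in the $T_n$, there would be finitely many such conditions. Some $T_n$ with $n\ge 1$ would then add no new condition and would belong to $SL(G_n)$. So infinitely many positions occur, and hence infinitely many occur at maximal nodes.

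For positions that occur, put $p\approx p'$ if $G_m[p]=G_m[p']$ for all large $m$. Two different positions of the same word are never equivalent, since types are finite. So each class contains at most $|\Sigma|$ positions.

An argument daughter *fills the slot* $(w,j,i)$ if its sister has position $(w,j)$ and the rule has index $i$. The slot determines the class of this daughter. It also determines the operator of the rule, since any two of the structures have a common grammar.

Form a graph on the classes of maximal nodes. For each maximal node and each argument attached along its spine, draw an edge from the class of the former to the class of the latter, labelled by the slot. The graph is infinite, and its out-degrees are finite. All roots are in one class, from which every vertex is reachable.

By König's lemma there is an infinite path $c_0,c_1,\dots$ of distinct vertices. Let edge $n$, from $c_n$ to $c_{n+1}$, have slot $(w_n,j_n,i_n)$. Then $(w_n,l_n)\in c_n$ for some $l_n\ge j_n$. The slots are distinct because their targets are distinct, so $j_n\to\infty$.

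*Step 2: infinitely many edges of the path have a flexible operator.* If the operator at $(w,j)$ has no exit rule, then $(w,j+1)$ does not occur. So only finitely many slots have such an operator. Every other non-flexible operator has a single rule, which is an exit rule.

For each ordered pair of words that have equivalent positions, fix one equivalence $(w,j)\approx(w',j')$. Let $j^*$ bound the indices chosen. Let $\mu(c)$ be the least size of a subtree rooted at a maximal node of class $c$.

Consider an edge $n$ with $j_n\ge j^*$ whose operator $f$ has a single rule, an exit rule. Then $j_n<l_n$. Take a node realizing $\mu(c_n)$, of position $(w',l')$, and take the fixed equivalence $(w_n,j)\approx(w',j')$. For large $m$,

$$G_m[w_n,j+h]=G_m[w',j'+h]\qquad(0\le h\le l_n-j).$$

Since $(w_n,l_n)\approx(w',l')$, this gives $l'=j'+l_n-j$. The spine of the chosen node therefore leaves position $(w',j'+j_n-j)$ by an exit rule. The type at that position is $G_m[w_n,j_n]$. So this rule is the only rule of $f$, and its argument has class $c_{n+1}$.

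It follows that $\mu(c_{n+1})<\mu(c_n)$. This cannot hold for all large $n$, which proves the claim.

*Step 3: unbounded depth.* Colour edge $n$ with $(w_n,w_{n+1},\epsilon_n)$, where $\epsilon_n$ is 1 if its operator is flexible and 0 otherwise. After discarding an initial part of the path and renumbering, every colour that occurs does so infinitely often.

Since $j_n\to\infty$, we can choose $n(0)<n(1)<\cdots$ so that edge $n(h)$ has the colour of edge $h$ and $j_{n(h+1)}\ge l_{n(h)+1}$. Put $\theta_h=G_m[w_h,j_{n(h)}]$. For large $m$, one argument of $\theta_h$ is $G_m[w_{h+1},l_{n(h)+1}]$, which has $\theta_{h+1}$ as a head subtype. Hence

$$\delta(\theta_h)\ge\delta(\theta_{h+1})+\epsilon_h .$$

Any finitely many of these inequalities hold for a common $m$. By step 2, we obtain $\delta(G_m)>D$ for some $m$, a contradiction. ∎

**Theorem 1** *Let $\mathcal R$ be elementary and $\Sigma$ finite. For all $k$ and $D$, the string languages of the $k$-valued $\mathcal R$-grammars over $\Sigma$ of depth at most $D$ have finite elasticity and are learnable.*

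*Proof.* As in Kanazawa (1998), numbering the types of each word turns a $k$-valued grammar into a rigid grammar of the same depth over $\Sigma\times\{1,\dots,k\}$. Relate a string to the structures whose yield projects onto it. There are finitely many of these, since the rules are binary. Proposition 1 and (F3) give finite elasticity. Membership is uniformly decidable, so (F2) applies. ∎

### 1.3.3 Where Learnability Fails

Let $f$ be a flexible operator of an elementary set. Reversing all strings if necessary, we assume that its rules are forward. Our grammars use only $f$ and $s$, so no rule of another operator applies. There are two cases.

**Repetition.** If $f$ has a loop rule, write $A/B$ for $f(A,B,\dots,B)$. On such types, the rules amount to

$$A/B\ \ B\to A,\qquad A/B\ \ B\to A/B .$$

**Choice.** Otherwise $f$ has exit rules of two different indices. Let $A/(B|C)$ have result $A$, argument $B$ at one of these indices, and argument $C$ at every other index. The rules amount to

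$$A/(B|C)\ \ B\to A,\qquad A/(B|C)\ \ C\to A .$$

In this case $A/B$ abbreviates $A/(B|B)$, and $L_G(B|C)$ means $L_G(B)\cup L_G(C)$.

We treat both cases together. For a language $L$, let $L^\sharp$ be $L^+$ for repetition and $L$ for choice. Write

$$\langle\alpha_1\,\alpha_2\dots\alpha_m\rangle t=(\cdots(t/\alpha_m)\cdots/\alpha_2)/\alpha_1$$

for the type that consumes $\alpha_1$ first and $\alpha_m$ last. Following the spine of a derivation in a rigid grammar gives

$$L_G(t)=\bigcup_{G(w)=\langle\alpha_1\dots\alpha_m\rangle t} w\,L_G(\alpha_1)^\sharp\cdots L_G(\alpha_m)^\sharp\,\tau(t). \tag{1}$$

Here $\tau(t)=L_G(B)^*$ if we are in the repetition case and $t=A/B$; otherwise $\tau(t)=\{\varepsilon\}$. Each alternative begins with a word, so these equations determine the languages by induction on length.

**Definition 4 (Rooted grammar)** Fix a vocabulary $\Delta$, a word $r\in\Delta$ and a primitive type $S$. A grammar $G$ is *rooted* if:

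- every word has exactly one type, built from primitive types with the notation above;
- $G(r)=\langle\alpha_1\dots\alpha_m\rangle S$ with $m\ge1$;
- $S$ has no other occurrence in the lexicon.

For a rooted grammar, $L_G(S)\subseteq r\Delta^*$.

The construction has two parts. We first build an increasing chain whose growth is witnessed by a set with a context-free complement. We then show how to add this complement to every language of the chain while keeping the grammars rigid. For repetition, the chain is essentially Example 2 of Moreau (2007), with markers that make its growth visible in strings.

**Lemma 1** *There are a finite vocabulary $\Delta$, rooted grammars $G_2,G_3,\dots$ and $G_*$ over $\Delta$, and a set $W\subseteq r(\Delta\setminus\{r\})^*$ such that, with $L_n=L_{G_n}(S)$ and $L_*=L_{G_*}(S)$:*

1. *$L_n\subseteq L_{n+1}$ and $W\not\subseteq L_n$ for every $n\ge2$;*
2. *$W\subseteq\bigcup_nL_n$ and $W\subseteq L_*$;*
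3. *$r\Delta^*\setminus W$ is context-free.*

*Proof.* Start with $\Delta_0=\{u,v,a,b,c\}$. The words $a,b,c$ receive primitive types of the same names. In $G_n$, let $t_n,t_{n+1}$ be two further primitive types, and define for $i=n-1,\dots,0$:

$$t_i=\begin{cases}\langle t_{i+1}\ a\ (b\,c)^i\rangle\,t_{i+2}&\text{for repetition,}\\ \langle (a|t_{i+2})\ a\ (b\,c)^i\rangle\,t_{i+1}&\text{for choice.}\end{cases}$$

Here $(b\,c)^i$ is a list of $2i$ arguments. The word $u$ has type $t_0$. The word $v$ has type $t_1$ for repetition, and a fresh primitive type for choice. Put $M_n=L_{G_n}(t_1)$.

We claim that some string of $M_n$ has the factor $(bc)^{n-2}$. Omitting the subscript $G_n$, for repetition we have

$$L(t_{i+2})\supseteq L(t_i)L(t_{i+1})\,a(bc)^i,\qquad L(t_i)\supseteq L(t_i)L(t_{i+1})\qquad(0\le i<n).$$

For choice we have

$$L(t_{i+1})\supseteq L(t_i)\,\bigl(\{a\}\cup L(t_{i+2})\bigr)\,a(bc)^i\qquad(0\le i<n).$$

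In both cases $L(t_0),\dots,L(t_n)$ are non-empty, and some string of $L(t_n)$ has the required factor. For $1\le i<n$, each string of $L(t_{i+1})$ is a factor of a string of $L(t_i)$. The claim follows.

The set $M=\bigcup_nM_n$ is recursively enumerable. Take a Turing machine accepting $M$ whose initial state $\iota$ is not final. Let $V\subseteq\Gamma^*$ be its set of accepting computations, written as in (F4). With $\bar\Gamma$ a disjoint copy of $\Gamma$ and $r,z$ new words, put

$$\Delta=\Delta_0\cup\bar\Gamma\cup\{r,z\},$$
$$W=\{\,r\,\xi\,\bar\eta\,z\mid \xi\in\Delta_0^*,\ \eta\in\#\Gamma^*,\ \iota\xi\eta\in V\,\}.$$

The strings $\xi$ that appear in this definition are exactly those of $M$.

Let $U$ be the regular language $r\Delta_0^*\bar\#\bar\Gamma^*z$. Let $h$ be the homomorphism that maps $r$ to $\iota$, erases $z$, fixes $\Delta_0$ and removes bars. Then

$$r\Delta^*\setminus W=(r\Delta^*\setminus U)\cup\bigl(U\cap h^{-1}(\Gamma^*\setminus V)\bigr),$$

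which proves item 3.

Let $g$ be a new primitive type. Complete $G_n$ by

$$r:\langle t_1\ g\rangle S,\qquad z:g,\qquad \bar\gamma:\langle g\rangle g\quad(\gamma\in\Gamma).$$

Then $L_n\supseteq rM_n\bar\Gamma^*z$. In $G_*$, give $r$ the type $\langle g\rangle S$, give $z$ the type $g$, and give every other word the type $\langle g\rangle g$. Item 2 follows.

The grammar $G_{n+1}$ is obtained from $G_n$ by a substitution for $t_n$, so $L_n\subseteq L_{n+1}$.

Finally, in a derivation of $S$ by $G_n$, each occurrence of $b$ or $c$ fills an entry of a list $a\,(b\,c)^i$ with $i<n$. The words filling one such list are consecutive and begin with $a$. So a maximal factor over $\{b,c\}$ is a prefix of a string of $(b^+c^+)^i$, and no string of $L_n$ contains $(bc)^n$. Some string of $W$ does contain it, by the claim for $M_{n+2}$. This proves item 1. ∎

The next lemma is the main step. A rigid lexicon cannot express a union by giving a word extra types. Instead, we replace each letter by a block that lists all its possible uses, a device inspired by Greibach (1973). The difficulty is that the resulting grammars also accept irregular blocks. A limit point requires an exact equality of languages, so these strings must be controlled too.

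**Lemma 2** *Let $\Delta$ be finite and $H\subseteq r\Delta^*$ context-free. There are a finite vocabulary $\Sigma$ and a map $\Psi$ from subsets of $r\Delta^*$ to languages over $\Sigma$ such that:*

1. *for every rooted grammar $G$ over $\Delta$, some rigid grammar $\hat G$ over $\Sigma$ satisfies $L(\hat G)=\Psi(L_G(S))$;*
2. *$\Psi$ is monotone and commutes with unions of increasing sequences;*
3. *$\Psi(L\cup H)=\Psi(L)$ for all $L$;*
4. *for each $\omega\in r(\Delta\setminus\{r\})^*$ there is a string $\hat\omega$ such that, for all $L$, we have $\hat\omega\in\Psi(L)$ if and only if $\omega\in L\cup H$.*

*Proof.* Take a grammar for $H$ in Greibach normal form, without useless productions, whose start symbol $S$ occurs in no right-hand side. Its productions have the form $A\to xA_1\dots A_l$, with $x\in\Delta$ and $l\ge0$. Those of $S$ have $x=r$.

Number first the letters of $\Delta$ and then the productions with $1,\dots,N-1$. We identify each letter and production with its number.

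*The lexicon.* Treat the non-terminals as primitive types. Add new primitive types $X$, $o$, $e_x$ for $x\in\Delta$, and $y_j$ for $0\le j\le N$. After renaming, the given grammar $G$ shares only $S$ with these symbols.

Put $B_0=X$ and $B_N=o$. For a production $\pi=(A\to xA_1\dots A_l)$, put

$$B_\pi=\begin{cases}\langle o\ e_x\ X\,A_1\ \dots\ X\,A_l\rangle A&\text{if }A\ne S,\\ \langle o\ e_x\ X\,A_1\ \dots\ X\,A_l\ X\rangle S&\text{if }A=S.\end{cases}$$

For a letter $x$, let $\pi_1<\dots<\pi_m$ be the productions with terminal $x$, possibly none, and put

$$B_x=\langle B_{\pi_1}\dots B_{\pi_m}\ o\ e_x\ X\rangle\,G(x).$$

The grammar $\hat G$ has a word $q$ of type $\langle X\ S\rangle s$. For each $x\in\Delta$, it has a word $e_x$ of type $e_x$, called a *terminator*. Its remaining words are as follows, where $0\le j\le N$ and the entry $B_{j+1}$ is omitted when $j=N$.

- For repetition: $d_j:\langle B_{j+1}\rangle B_j$.
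- For choice: $d_j:B_j/\bigl((y_j/B_j)\,|\,y_j\bigr)$ and $d'_j:\langle B_{j+1}\ B_j\rangle y_j$.

This grammar is rigid, and its vocabulary $\Sigma$ does not depend on $G$.

*The languages $Z_j=L_{\hat G}(B_j)$.* We first check that $d_j$ is the only word whose type has $B_j$ as a head subtype. Comparing heads settles $j=0$ and $j=N$. For the other $j$, it leaves only the words $d_i$ with $0<i<N$.

The argument list of such a word has exactly one entry of the form $e_x$. This entry and the type that remains after it determine $i$. Indeed, they spell out the production when $i$ is one. The remainder $\langle X\rangle G(x)$ cannot come from a production, since $G(x)\ne S$ and $G(x)$ contains no other non-terminal. Hence $i=j$.

We now show that, with the convention $Z_{N+1}=\{\varepsilon\}$,

$$Z_j=\begin{cases}d_jZ_{j+1}^+&\text{for repetition,}\\ (d_jd'_jZ_{j+1})^+&\text{for choice,}\end{cases} \tag{2}$$

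and that

$$Z_jZ_i\subseteq Z_j\qquad(0\le j<i\le N). \tag{3}$$

For repetition, use downward induction from $Z_N=\{d_N\}$. By the induction hypothesis, $d_jZ_{j+1}^+$ is closed under appending strings of any $Z_i$ with $i>j$. Equation (1) gives $Z_j=d_jZ_{j+1}^+\tau(B_j)$. Either $B_j$ is primitive or the first entry of its list is some $B_i$ with $i>j$. So the factor $\tau(B_j)$ adds nothing, and both statements follow.

For choice, equation (1) gives $Z_j=d_jd'_jZ_{j+1}(\{\varepsilon\}\cup Z_j)$, which is (2). In particular every $Z_j$ is closed under concatenation, and (3) follows by downward induction.

By (2), each $Z_j$ with $j\le N$ is non-empty and independent of $G$. Its strings begin with $d_j$ and contain no terminator. Moreover, $d_j$ together with the strings it consumes before first reaching the type $B_j$ ranges over exactly $Z_j$.

*Items 1 and 2.* For a production $\pi$ with terminal $x$, and for a letter $x$, put respectively

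$$U_\pi=Z_\pi\,Z_N^\sharp\,e_x^\sharp,\qquad P(x)=Z_x\,Z_{\pi_1}^\sharp\cdots Z_{\pi_m}^\sharp\,Z_N^\sharp\,e_x^\sharp\,Z_0^\sharp .$$

Extend $P$ to strings by concatenation and to languages by union. Define $K_A$ for non-terminals $A\ne S$, and $K$, by

$$K_A=\bigcup_{\pi=(A\to xA_1\dots A_l)}U_\pi\,Z_0^\sharp K_{A_1}^\sharp\cdots Z_0^\sharp K_{A_l}^\sharp,$$

$$K=\bigcup_{\pi=(S\to rA_1\dots A_l)}U_\pi\,Z_0^\sharp K_{A_1}^\sharp\cdots Z_0^\sharp K_{A_l}^\sharp\,Z_0^\sharp .$$

These equations have a unique solution, by induction on length. None of these languages depends on $G$. By (1), $L_{\hat G}(A)=K_A$ for $A\ne S$.

Let $t$ be a subtype of a lexical type of $G$ that does not contain $S$. The words of $\hat G$ whose type has head subtype $t$ are the $d_x$ such that $t$ is a head subtype of $G(x)$. So equation (1) for $t$ in $\hat G$ is the equation for $t$ in $G$, with each leading word $x$ replaced by $P(x)$.

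The map $P$ commutes with union, concatenation and iteration, and no $P(x)$ contains the empty string. Uniqueness of solutions therefore gives $L_{\hat G}(t)=P(L_G(t))$. Applying (1) to $S$ now yields $L_{\hat G}(S)=K\cup P(L_G(S))$. Hence item 1 holds for

$$\Psi(L)=q\,Z_0^\sharp\,\bigl(K\cup P(L)\bigr)^\sharp .$$

This map is monotone. Each string of $\Psi(L)$ uses only finitely many strings of $L$, so item 2 holds.

*Item 3.* Let $J=(Z_1\cup\dots\cup Z_N)^*$. By (3), $Z_0J=Z_0$. The definitions of $K$ and $P(x)$ end with $Z_0^\sharp$, so

$$Z_0^\sharp J=Z_0^\sharp,\qquad KJ=K,\qquad P(L)J=P(L). \tag{4}$$

Let $\pi$ be any production with terminal $x$. In a string of $P(x)$, consider the last factor taken from $Z_\pi$. What precedes it belongs to $J$. By (3), it absorbs the factors of the later productions. Thus

$$P(x)\subseteq J\,U_\pi\,Z_0^\sharp . \tag{5}$$

Let $\omega=x_1\dots x_n\in H$ have the leftmost derivation $\rho_1,\dots,\rho_n$, so that $\rho_i$ has terminal $x_i$. By (4) and (5),

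$$P(\omega)\subseteq J\,U_{\rho_1}Z_0^\sharp\,U_{\rho_2}Z_0^\sharp\cdots U_{\rho_n}Z_0^\sharp\subseteq JK .$$

The last inclusion is obtained by unfolding the equations for $K$ and $K_A$ along the derivation. Using (4) again,

$$\Psi(L\cup H)\subseteq q\,Z_0^\sharp\,\bigl(J\,(K\cup P(L))\bigr)^\sharp=\Psi(L).$$

The reverse inclusion holds by monotonicity.

*Item 4.* Fix a string $\zeta_j\in Z_j$ for each $j$. For a letter $x$ and for $\omega=x_1\dots x_n$, put

$$\beta_x=\zeta_x\,\zeta_{\pi_1}\cdots\zeta_{\pi_m}\,\zeta_N\,e_x\,\zeta_0,\qquad \hat\omega=q\,\zeta_0\,\beta_{x_1}\cdots\beta_{x_n}.$$

Then $\hat\omega\in\Psi(\{\omega\})$. By items 2 and 3, $\omega\in L\cup H$ implies $\hat\omega\in\Psi(L)$.

Conversely, suppose $\hat\omega\in\Psi(L)$ and fix a decomposition showing this. Every string of $K\cup P(L)$ contains $e_r$, which occurs once in $\hat\omega$. So the decomposition has just one factor from $K\cup P(L)$, and that factor contains all the terminators.

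In $\hat\omega$, every terminator is immediately followed by $d_0$. In particular, each factor $e_x^\sharp$ contributes exactly one word. There are two possibilities.

- The factor belongs to $P(\omega')$ with $\omega'\in L$. Its terminators then spell $\omega'$, so $\omega=\omega'\in L$.
- The factor belongs to $K$. By induction on length, every string of a language $K_A$ ends with a terminator, and it begins with some $d_\pi\ne d_0$. Two such strings cannot be adjacent in $\hat\omega$. So, when the equations are unfolded, each $K_{A_i}^\sharp$ contributes exactly one string of $K_{A_i}$. The unfolding is therefore a derivation tree of the grammar for $H$. Its yield is spelled by the terminators, so $\omega\in H$. ∎

**Theorem 2** *Let $\mathcal R$ be an elementary set with a flexible operator. Over some finite vocabulary, the string languages of rigid $\mathcal R$-grammars have a limit point. Over this vocabulary, $k$-valued $\mathcal R$-grammars are not learnable from strings for any $k\ge1$.*

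*Proof.* Take the objects of lemma 1, and apply lemma 2 to $H=r\Delta^*\setminus W$. The languages $\Psi(L_n)$ and $\Psi(L_*)$ have rigid grammars, and $\Psi(L_n)\subseteq\Psi(L_{n+1})$. Both $\bigcup_nL_n$ and $L_*$ contain $W$, so

$$\bigcup_n\Psi(L_n)=\Psi\Bigl(H\cup\bigcup_nL_n\Bigr)=\Psi(r\Delta^*)=\Psi(H\cup L_*)=\Psi(L_*).$$

For each $n$, choose $\omega\in W\setminus L_n$. By item 4 of lemma 2, $\hat\omega\in\Psi(L_*)\setminus\Psi(L_n)$. So the sequence has a strictly increasing subsequence with union $\Psi(L_*)$. The last statement follows from (F1). ∎

### 1.3.4 Consequences

**Corollary 1** *For an elementary set $\mathcal R$, the following are equivalent:*

1. *no operator is flexible;*
2. *for every $k$ and every finite vocabulary, the $k$-valued string languages have finite elasticity;*
3. *for every $k$ and every finite vocabulary, they are learnable;*
4. *for every finite vocabulary, the rigid string languages are learnable.*

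*Proof.* Without flexible operators every grammar has depth 0, so theorem 1 gives $1\Rightarrow2$. By (F2), $2\Rightarrow3$, and $3\Rightarrow4$ is immediate. Theorem 2 gives $4\Rightarrow1$. ∎

In particular, all four statements fail for $\mathcal R_0$. They also fail for the AB rules extended with the single rule $A/B\ \ B\to A/B$.

The constant bound in theorem 1 cannot be replaced by a growing one, however slow. Let $\|G\|$ be the number of symbols in the lexicon of $G$.

**Corollary 2** *Let $\mathcal R$ be elementary with a flexible operator, and let $\varphi:\mathbb N\to\mathbb N$ be non-decreasing. The rigid $\mathcal R$-grammars with $\delta(G)\le\varphi(\|G\|)$ are learnable from strings over every finite vocabulary if and only if $\varphi$ is bounded.*

*Proof.* For bounded $\varphi$, use theorem 1. Otherwise, add to each grammar of theorem 2 one new word of type $\langle p\dots p\rangle p'$, where $p,p'$ are fresh primitive types. This type has depth 1 and does not change the language. A long enough list ensures $\delta(G)\le\varphi(\|G\|)$, so the limit point remains in the class. ∎

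**Corollary 3** *There are two binary, strictly arguments consuming rules for which, over some finite vocabulary, the rigid string languages are not learnable and the rigid structure languages have infinite elasticity.*

*Proof.* Take $f(A,B,C)\ B\to A$ and $f(A,B,C)\ C\to A$. They satisfy Definition 5 of Moreau (2007), which allows an argument variable that is not a premise provided it occurs only once. Theorem 2 gives unlearnability. By (F3) and (F2), the structure languages cannot have finite elasticity. ∎

This contradicts Theorem 1 and Corollary 3 in subsection 1.3.2 of Moreau (2007). The failure can be traced to item 3 of Lemma 1 there. Consider

$$G=\{\,q:s/x,\ \ u:x/(a|y),\ \ a:a\,\},\qquad \sigma=\{\,x\mapsto y/(a|z)\,\}.$$

The parses of $qua$ in $G$ and of $quuaa$ in $\sigma[G]$ show that neither grammar has a useless type in Moreau's sense. Both grammars have two primitive heads. His lemma then says that no proper head subtype of $\sigma(x)$ is the image of a subtype of $G$. But $y=\sigma(y)$ is one.

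## 1.4 Discussion

Moreau suspected that Kanazawa's method depends on features of AB grammars that few formalisms share. For elementary rule sets, corollary 1 proves the same of learnability itself. To be learnable from strings over all finite vocabularies, such a system can have only two kinds of operators: those with a single application rule, and those that are never removed. Requiring rigidity does not enlarge this family, although it makes every rule set learnable from structures.

The frontier does not follow the line between strict and non-strict rules. The two choice rules are strict and prevent learning, whereas an operator with only loop rules is harmless. For linguistic use, theorem 1 offers a remedy: repeatable and alternative arguments can both be kept, with higher-order types, provided their nesting inside lexical types is bounded.

Our vocabulary is finite but large, because it encodes a Turing machine, and we do not know the smallest size that allows a rigid limit point. The classification does not cover rules with more premises or deeper patterns, or operators that take arguments on both sides. We also leave open whether $\mathcal R_0$-grammars are learnable from bracketed strings, which show the shape of a derivation but hide the names of its rules.
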